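# Time-Dynamic Mode Tracking with Limited Memory: The Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study real-time tracking of the mode of an evolving $p$-variate density when only $S$ bits may be kept between observations. The density belongs to a sufficiently large Hölder ball, of known orders $\beta>2$ in space and $\gamma>0$ in time, and has a unique, well separated, nondegenerate mode. For $n$ independent observations at equally spaced times and $S\ge C_0\log n$, the minimax error, uniform over times bounded away from zero, has exact order
$$\Big(\frac{\log^2 n}{nS}\Big)^{\frac{\beta-1}{2\beta+p+1}}+\Big(\frac{\log n}{n}\Big)^{\frac{\beta-1}{2\beta+p+\beta/\gamma}}.$$
For $\beta=\gamma=3$, the rate $(n^{-1}\log n)^{2/(p+7)}$ of Hall, Müller and Wu is therefore optimal, and is attained with $O(\log n)$ bits. For $\beta=3<\gamma$ it can be improved if and only if $S/\log n\to\infty$. The upper bound comes from an explicit algorithm that forecasts the mode by Newton steps. The lower bound holds for every randomized tracker.

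*Key words and phrases:* Data stream, Memory constraint, Minimax rate, Modal evolution, Newton iteration, Uniform convergence.

## 1 Introduction

When data arrive from a changing distribution, the current mode is a natural summary of where they concentrate. Hall, Müller and Wu (2005), henceforth HMW, estimated it by maximizing a kernel estimate that is one-sided in time. Their Theorem 2 gives the almost sure rate $(n^{-1}\log n)^{2/(p+7)}$, uniformly in time, for densities with three bounded derivatives. The estimate is computed from a moving window of roughly $n^{(p+6)/(p+7)}$ observations.

For a fixed density, optimal mode estimation is well understood (Tsybakov 1990; Arias-Castro et al. 2022), and Tsybakov's estimator is recursive. With time viewed as a covariate, the closest results concern modal regression (Chen et al. 2016; Yao and Xiang 2016). Minimax theory for a drifting density was developed by Mazzetto and Upfal (2023). These treatments of varying distributions place no limit on storage. Memory lower bounds are available for parametric problems (Steinhardt and Duchi 2015; Dagan and Shamir 2018) and for estimating an entire fixed regression function (Quan and Lin 2024). We know of none for a moving mode, where the quantity to be reported is a single point.

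We determine the minimax tracking error, up to constants, for every budget of at least $C_0\log n$ bits. The setting has independent observations, a well separated nondegenerate mode, and known Hölder orders $\beta>2$ in space and $\gamma>0$ in time. Under the conditions of HMW, their rate is obtained with $O(\log n)$ bits and a bounded number of operations per time step. With more smoothness in time the rate becomes faster, but only at a price in memory. For $\beta=3$ the error is multiplied by $(S/\log n)^{-2/(p+7)}$, until the rate for unlimited memory is reached. That last rate is the one suggested by standard anisotropic theory (compare Lepski 2013). Our contribution is the full dependence on $S$, logarithms included.

The reason that memory matters is as follows. The position of the mode depends on fine details of the density, on some spatial scale $h$. A mode moving at unit speed leaves such a detail after time $h$. To average over a longer period, a tracker must start watching a location before the mode arrives there, and so must watch many locations at once.

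The lower bound builds on three earlier ideas. Cutting a stream into segments turns a memory constraint into a communication constraint, as in Dagan and Shamir (2018). Bounding the conditional mean of a score vector through entropy follows Han et al. (2018) and Barnes et al. (2020). Charging the memory separately for data of each dyadic age is adapted from the analysis of the coin problem by Braverman et al. (2020). We prove the versions that we need.

Section 2 sets out the model and a local density estimate. The two main theorems are in section 3, and the algorithm is in section 4. Section 5 applies the theorems to the setting of HMW. All proofs are given in the appendix.

## 2 Time-Dynamic Density Estimation from Running Sums

For $s>0$, let $k$ be the largest integer less than $s$. Write $\|u\|_s$ for the maximum of the supremum norms of the derivatives of $u$ of orders $0,\dots,k$ and the Hölder constants, with exponent $s-k$, of those of order $k$. Fix $\beta>2$, $\gamma>0$, $L>0$ and $\tau\in(0,1/2)$, and put $\mathcal I=[2\tau,1]$. Let $f(\cdot,t)$, $t\in(0,1]$, be probability densities on $\mathbb R^p$. Our assumptions are these.

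**(A1)** At time $t_i=i/n$, $1\le i\le n$, we observe $X_{i1},\dots,X_{iM_i}$ with density $f(\cdot,t_i)$. All $X_{ij}$ and $M_i$ are independent, and the $M_i$ are identically distributed with $q=P(M_1\ge1)>0$.

**(A2)** $\|f(\cdot,t)\|_\beta\le L$ for all $t$, and $\|f(z,\cdot)\|_\gamma\le L$ for all $z$.

**(A3)** For each $t\in[\tau,1]$ there is a point $\theta_t$, with $|\theta_t|\le L$, such that
$$f(\theta_t,t)-f(z,t)\ge L^{-1}\min(1,|z-\theta_t|^2),\qquad z\in\mathbb R^p.$$

Let $\mathcal F$ be the class defined by (A2) and (A3). Our estimates use only $X_i=X_{i1}$, at those times when $M_i\ge1$. Put
$$\varepsilon=n^{-1}\log n,\qquad \kappa=\beta/\gamma,\qquad h_2=\varepsilon^{1/(2\beta+p+\kappa)}.$$
For a bandwidth $h\in[h_2,1]$, define the block length
$$b=\lceil h^{-2\beta-p}\log n\rceil,\qquad\text{so that } b/n\le 2h^{\kappa}. \tag{1}$$

Let $d=\lceil\max(\beta,\gamma)\rceil$. Take orthonormal bases of the polynomials of degree at most $d$: $\{\phi_\mu\}$ for Lebesgue measure on $[-1,1]^p$, and $\{\psi_l\}$ for the uniform distribution on $\{1/b,2/b,\dots,1\}$. The coefficients of the $\psi_l$ stay bounded as $b\to\infty$, because the Gram matrix of the monomials has a nonsingular limit. For a center $x$ in the grid $\mathcal G=n^{-1}\mathbb Z^p\cap[-n,n]^p$ and a block of steps $m+1,\dots,m+b$, set
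$$\hat c_{\mu l}=\frac1{bh^p}\sum_i\Big\langle\phi_\mu\Big(\frac{X_{m+i}-x}{h}\Big)\psi_l\Big(\frac ib\Big)\Big\rangle,\qquad
\hat P_{x,m}(z,t)=\sum_{\mu,l}\hat c_{\mu l}\,\phi_\mu\Big(\frac{z-x}{h}\Big)\psi_l\Big(\frac{nt-m}{b}\Big). \tag{2}$$
The first sum runs over $1\le i\le b$ with $M_{m+i}\ge1$ and $X_{m+i}\in x+h[-1,1]^p$. The brackets denote rounding to the nearest multiple of $n^{-2}$. Thus (2) is determined by a fixed number of running sums, each of $O(\log n)$ bits.

The following bound is of a standard type. Its role is to permit extrapolation several blocks ahead. Here $\partial^\nu$ denotes a spatial derivative.

**Proposition 1.** *Assume (A1) and (A2). For large $n$ there is an event of probability at least $1-n^{-3}$ on which, for each fixed $B\ge1$,*
$$|\partial^\nu(\hat P_{x,m}-qf)(z,t)|\le C_B\,h^{\beta-|\nu|}$$
*for all $|\nu|\le2$, $x\in\mathcal G$, $0\le m\le n-b$, $|z-x|\le Bh$, and $t\in(0,1]$ with $|nt-m|\le Bb$.*

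## 3 Time-Dynamic Mode Estimation with Limited Memory

An *$S$-bit tracker* has states $W_0,\dots,W_n\in\{0,1\}^S$, with $W_0$ fixed, and evolves by
$$W_i=\Psi_i\big(W_{i-1},(X_{ij})_{j\le M_i},U\big),\qquad \hat\theta_t=G(t,W_i,U)\quad\text{for } t_i\le t<t_{i+1}.$$
The maps $\Psi_i$ and $G$ are arbitrary measurable maps and may depend on $n$. The random seed $U$ is independent of the data. Neither the seed nor the clock is charged to the memory, and computation is unrestricted. Define
$$h_1=\Big(\frac{\log^2n}{nS}\Big)^{1/(2\beta+p+1)},\qquad \rho_n(S)=\max(h_1,h_2)^{\beta-1}.$$

**Theorem 1.** *Assume (A1). There is a constant $C_0=C_0(p,\beta,\gamma)$ such that, for $n\ge n_0$ and every $S\ge C_0\log n$, the algorithm of section 4 is a deterministic $S$-bit tracker satisfying*
$$\sup_{f\in\mathcal F}P\Big\{\sup_{t\in\mathcal I}|\hat\theta_t-\theta_t|>C\rho_n(S)\Big\}\le n^{-2}.$$
*The constants $C$ and $n_0$ depend only on $p,\beta,\gamma,L,\tau$ and $q$. The algorithm uses $\beta$ and $\gamma$, but not $L$ or $q$.*

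By the Borel–Cantelli lemma, the error is $O(\rho_n(S))$ with probability 1 along any such sequence $S=S_n$. The next theorem shows that the bound has the right order.

**Theorem 2.** *Assume (A1) with $M_i\equiv1$, and let $L\ge L_0(p,\beta,\gamma)$. There are constants $c>0$ and $n_0$ such that, for $n\ge n_0$, every $S\ge1$ and every $S$-bit tracker,*
$$\sup_{f\in\mathcal F}P\Big\{\sup_{t\in\mathcal I}|\hat\theta_t-\theta_t|\ge c\rho_n(S)\Big\}\ge\frac12.$$
*With $h_2^{\beta-1}$ in place of $\rho_n(S)$, this holds for all estimators, including those that use the entire sample.*

One logarithm in $h_1$ is due to uniformity in time. The other is the length of a running sum, and Theorem 2 shows that no encoding of the state avoids it.

## 4 Time-Dynamic Mode Tracking

### 4.1 Implementation via Forecasting

Let $R=\lfloor S/(C_0\log n)\rfloor$, and choose
$$h=\max\{(\varepsilon/R)^{1/(2\beta+p+1)},\,h_2\},\qquad b'=\min(b,\lceil nh\rceil),$$
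with $b$ as in (1). Then $h^{\beta-1}\le C\rho_n(S)$, and $h$ is bounded by a fixed negative power of $n$. Put
$$\delta=\min(1,\beta-2),\qquad c_1=\min(1/4,\kappa/2),\qquad J=\lceil(\beta-1)/(c_1\delta)\rceil.$$
A Newton step for a function $P$ replaces $y$ by $y-\{\nabla^2P(y)\}^{-1}\nabla P(y)$. It leaves $y$ unchanged if the matrix is singular.

Every multiple $t^*$ of $b'/n$ in $[\tau,1]$ has its own *forecaster*. This works on the $J+2$ consecutive blocks of $b$ steps that end at time $t^*$, numbered $0,\dots,J+1$.

(Step 1). Cover $[-\log n,\log n]^p$ by a grid of $Q\asymp(\log n)^ph^{-p/2}$ cubes of side $h^{1/2}$. During block 0, visit the cubes in turn, for $\lfloor b/Q\rfloor$ steps each, and count the observations falling in the cube being visited. Keep only the best cube so far. Let $x_0$ be the point of $\mathcal G$ nearest to the center of the winner.

(Step 2). For $j=1,\dots,J$, accumulate (2) during block $j$ with center $x_{j-1}$. Take one Newton step from $x_{j-1}$ for $\hat P(\cdot,t^*)$. Let $x_j$ be the point of $\mathcal G$ nearest to the result, and clear the sums.

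(Step 3). During block $J+1$, accumulate (2) with center $x_J$, and keep the result.

(Step 4). For $t^*\le t<t^*+b'/n$, report as $\hat\theta_t$ the outcome of $J$ Newton steps from $x_J$ for this last $\hat P(\cdot,t)$. At time $t^*+b'/n$, release the storage.

Step 2 aims at the future density $f(\cdot,t^*)$. A forecaster therefore waits at the place where the mode is going to be.

### 4.2 Storage and Computation

The choice of $h$ gives $b\le2Rnh$, and hence $b/b'\le2R$. At most $(J+2)b/b'+2\le(2J+6)R$ forecasters are active at once. Each holds a fixed number of integers bounded by a fixed power of $n$. The total is at most $C_0R\log n\le S$ bits, for a suitable $C_0(p,\beta,\gamma)$. Each time step takes $O(R)$ arithmetic operations.

## 5 Applications

### 5.1 Densities with Three Bounded Derivatives

The conditions of HMW's Theorem 2 imply (A1)–(A3) with $\beta=\gamma=3$, for some $L$ and any $\tau$. Only (A3) needs comment. Lipschitz densities vanish at infinity, and $\{f(\cdot,t):\tau\le t\le1\}$ is compact in the supremum norm. The unique modes are therefore bounded, continuous in $t$, and uniformly separated in height from points at any fixed distance. Their nonsingular Hessians are uniformly negative definite, and (A3) follows.

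Theorem 1 with $S=\lceil C_0\log n\rceil$ now gives HMW's rate. It needs no moment condition on $M_i$ and no bound on mixed derivatives. By Theorem 2 the rate cannot be improved for $\gamma=3$; the densities used to show this also have bounded mixed derivatives up to order three.

The storage has optimal order as well. Given $U$, the output $\hat\theta_1$ takes at most $2^S$ values. Among $2^{S+2}$ static normal densities with centers equally spaced on a unit segment, some density thus has error at least $2^{-S-3}$ with probability at least $3/4$.

### 5.2 Additional Smoothness in Time

For $\beta=3<\gamma$, the minimax error has order
$$\Big(\frac{\log^2n}{nS}\Big)^{2/(p+7)}+\Big(\frac{\log n}{n}\Big)^{2/(p+6+3/\gamma)}.$$
With $S\asymp\log n$ this is exactly HMW's rate, however large $\gamma$ is. For general $\gamma\ge\beta$, the storage that is necessary and sufficient to reach the unrestricted rate has order
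$$(\log n)\,(n/\log n)^{(1-\kappa)/(2\beta+p+\kappa)}.$$
Table 1 lists some bivariate cases.

*Table 1: Unrestricted rate and the storage needed to attain it, for $p=2$ and $\beta=3$.*

| $\gamma$ | 3 | 6 | 12 |
|---|---|---|---|
| Error | $\varepsilon^{2/9}$ | $\varepsilon^{4/17}$ | $\varepsilon^{8/33}$ |
| Bits | $\log n$ | $\varepsilon^{-1/17}\log n$ | $\varepsilon^{-1/11}\log n$ |

These results are asymptotic. We have not optimized constants, and we do not treat unknown smoothness.

## Appendix: Proofs

Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $S$ or $f$. Throughout, $n$ is large.

### Proof of Proposition 1

Rounding changes $\hat c_{\mu l}$ by at most $n^{-2}h^{-p}\le h^\beta$, so we may ignore it. The summands in (2) are independent and bounded, with variance at most $Ch^p$. There are polynomially many pairs $(x,m)$. By Bernstein's inequality and (1), with probability at least $1-n^{-3}$, all coefficients satisfy
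$$|\hat c_{\mu l}-E\hat c_{\mu l}|\le C\Big\{\Big(\frac{\log n}{bh^p}\Big)^{1/2}+\frac{\log n}{bh^p}\Big\}\le Ch^\beta.$$
This gives the required bound for $\hat P-E\hat P$.

Next, $E\hat P=q\,\Pi\Pi'f$. Here $\Pi$ and $\Pi'$ are the orthogonal projections onto polynomials in $z$ over the cube and in $t$ over the block. In the stated region, $|\partial^\nu\Pi u|$ is at most $C_Bh^{-|\nu|}$ times the supremum of $|u|$ on the cube. Likewise $|\Pi'u|$ is at most $C_B$ times the maximum of $|u|$ on the block. Write
$$f-\Pi\Pi'f=(f-\Pi f)+\Pi(f-\Pi'f).$$
Subtracting a Taylor polynomial in $z$ gives $|\partial^\nu(f-\Pi f)|\le C_Bh^{\beta-|\nu|}$. Subtracting one in $t$ gives $|f-\Pi'f|\le C_B(b/n)^\gamma\le C_Bh^\beta$. The proposition follows. ∎

### Proof of Theorem 1

We first bound the motion of the mode between successive target times. Put $\bar\kappa=\max(1,\kappa)$, so that $b'/n\le2h^{\bar\kappa}$.

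**Lemma 1.** *If $f\in\mathcal F$, $t,t'\in[\tau,1]$ and $|t-t'|\le2h^{\bar\kappa}$, then $|\theta_t-\theta_{t'}|\le Ch$.*

*Proof.* Let $\chi$ be a smooth, compactly supported kernel that reproduces polynomials of degree $d$, and put $\chi_r=r^{-p}\chi(\cdot/r)$. Then $\nabla f=\sum_ru_r$ over $r=1,1/2,1/4,\dots$, where $u_1=\nabla\chi*f$ and $u_r=\nabla(\chi_r-\chi_{2r})*f$ for $r<1$. By (A2),
$$|u_r|\le Cr^{\beta-1},\qquad \|u_r(z,\cdot)\|_\gamma\le C/r.$$
The function $s\mapsto r^{1-\beta}u_r(z,r^\kappa s)$ is defined on an interval of length at least 1. It is bounded by $C$, and so is its highest Hölder constant, because $\kappa\gamma=\beta$. Interpolation bounds its intermediate derivatives, and therefore
$$|u_r(z,t)-u_r(z,t')|\le Cr^{\beta-1}\min\big\{1,(|t-t'|/r^\kappa)^{\min(\gamma,1)}\big\}.$$
We have $r^\kappa\ge r^{\bar\kappa}$ and $\bar\kappa\min(\gamma,1)\ge1$. So the right side is at most $Chr^{\beta-2}$, both for $r\ge h$ and for $r<h$. Summing over $r$ shows that $g=f(\cdot,t)-f(\cdot,t')$ has $|\nabla g|\le Ch$.

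With $e=|\theta_t-\theta_{t'}|$, (A3) at both times gives
$$2L^{-1}\min(1,e^2)\le g(\theta_t)-g(\theta_{t'})\le Che.$$
Since $e\le2L$, we obtain $e\le Ch$. ∎

Consider Step 1. Put $v=\lfloor b/Q\rfloor h^{p/2}$, so that $v\ge ch^{-2\beta}(\log n)^{1-p}$. By (A2) and (1), the count for a cube with center $y$ has mean
$$qv\{f(y,t^*)+O(h^{1/2}+h^{\kappa\min(\gamma,1)})\}=qv\{f(y,t^*)+O(h^{2c_1})\}.$$
By Bernstein's inequality, with probability at least $1-n^{-3}$ all counts of all forecasters are within $C\{(v\log n)^{1/2}+\log n\}\le vh^{1/2}$ of their means. Comparing the winner with the cube containing $\theta_{t^*}$ gives $f(x_0,t^*)\ge f(\theta_{t^*},t^*)-Ch^{2c_1}$. By (A3),
$$|x_0-\theta_{t^*}|\le Ch^{c_1}. \tag{3}$$
From now on we work on the intersection of this event with that of Proposition 1. It has probability at least $1-n^{-2}$.

Let $t\in[\tau,1]$ and $F=qf(\cdot,t)$. Then $\nabla F(\theta_t)=0$, and (A3) gives $\nabla^2F(\theta_t)\preceq-2qL^{-1}I$. Suppose that $e=|y-\theta_t|\le Ch^{c_1}$. Suppose also that $\hat g$ and $\hat H$ approximate $\nabla F(y)$ and $\nabla^2F(y)$ to within $Ch^{\beta-1}$ and $Ch^{\beta-2}$. Then $\hat H^{-1}$ is bounded, and
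$$\nabla F(y)=\nabla^2F(y)(y-\theta_t)+O(e^{1+\delta}).$$
Hence the error $e^+$ of $y-\hat H^{-1}\hat g$ satisfies
$$e^+\le C(e^{1+\delta}+h^{\beta-2}e+h^{\beta-1})\le Ch^{c_1\delta}e+Ch^{\beta-1}. \tag{4}$$

In Step 2, Proposition 1 with $B=J+3$ supplies these approximations at $t=t^*$. It applies to the random centers because it is uniform over $\mathcal G$. Rounding to $\mathcal G$ adds $O(1/n)=O(h^{\beta-1})$. By (3), (4) and the choice of $J$,
$$|x_J-\theta_{t^*}|\le Ch^{\beta-1}.$$

Finally let $t\in\mathcal I$, and let $t^*$ be the last target time not exceeding $t$. Lemma 1 gives $|x_J-\theta_t|\le C_2h$ for a constant $C_2$. Apply Proposition 1 with $B=\max(2C_2,J+3)$. Since $h^{\beta-1}=o(h)$, induction with (4) keeps the iterates of Step 4 within $C_2h$ of $\theta_t$. They therefore remain in the region covered by the proposition. After $J$ steps the error is at most $Ch^{\beta-1}\le C\rho_n(S)$. The storage was bounded in section 4.2. ∎

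### Proof of Theorem 2

For $\omega\in\{0,1\}^K$, let $\omega^k$ be $\omega$ with coordinate $k$ flipped. We write $\mathrm{KL}$ for Kullback–Leibler divergence and use the following form of Fano's inequality.

**Lemma 2.** *Let $Y$ have law $P_\omega$, and let $\bar D$ be the average of $\mathrm{KL}(P_\omega\|P_{\omega^k})$ over $\omega$ and $k$. For any $\hat\omega(Y)$, the average over $\omega$ of $P_\omega(\hat\omega=\omega)$ is at most $(\bar D+\log2)/\log K$.*

*Proof.* Draw $\omega$ and $k$ uniformly and independently. Let $Y\sim P_\omega$ under $\mathbb P$, and $Y\sim P_{\omega^k}$ under $\mathbb Q$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)=\bar D$. Under $\mathbb Q$, the pair $(\omega^k,Y)$ is independent of $k$. Given this pair, the event $E=\{\hat\omega=\omega\}$ holds for at most one value of $k$. Thus $\mathbb Q(E)\le1/K$. Now use $\bar D\ge\mathbb P(E)\log\{1/\mathbb Q(E)\}-\log2$. ∎

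Let $\varphi$ be the standard normal density and $e_1$ the first unit vector. Fix a smooth function $w$, supported in the unit ball, with $\int w=0$ and $w(z)=z_1$ for $|z|\le1/2$. Below, $c_0\in(0,1)$ is a small constant chosen last. The threshold $n_0$ may depend on $c_0$, but the constants $c,C$ in the estimates do not.

**(a) The bound without a memory constraint.** Put $h=c_0h_2$ and $\lambda=h^\kappa$. Take $K\asymp1/\lambda$ points $u_k\in\mathcal I$, spaced $3\lambda$ apart. Let $\eta$ be smooth and supported in $[-1,1]$, with $\eta(0)=1$. Define
$$f_\omega(z,t)=\varphi(z)+h^\beta w(z/h)\sum_k\omega_k\,\eta\{(t-u_k)/\lambda\}.$$
These are densities, and they satisfy (A2) for $L\ge L_0$. The perturbation and its first two spatial derivatives tend to zero uniformly, since $\beta>2$. So $f_\omega(\cdot,t)$ is uniformly strongly concave on $|z|\le1/2$, and lies a fixed amount below its maximum outside that ball. This gives (A3).

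We have $\nabla f_\omega(0,u_k)=\omega_kh^{\beta-1}e_1$, and the Hessian is bounded. Thus $\theta_{u_k}=0$ if $\omega_k=0$, and $|\theta_{u_k}|\ge ch^{\beta-1}$ if $\omega_k=1$. An estimator with uniform error below $ch^{\beta-1}/2$ therefore recovers $\omega$.

Bounding divergence by chi-squared distance, for the entire sample, gives
$$\bar D\le C(n\lambda+1)h^{2\beta+p}\le Cc_0\log n+o(1).$$
Also $\log K\ge c\log n$. For small $c_0$, Lemma 2 bounds the average probability of recovery by $1/2$. This proves the last assertion of the theorem, and also the first when $h_1\le h_2$.

**(b) A mode moving across fixed details.** Suppose now that $h_1>h_2$, and put $h=c_0h_1$ and $a=h^\beta$. Since $h_1^{2\beta+p}\ge\varepsilon$,
$$S\le h^{-1}\log n,\qquad nh^{2\beta+p}\ge1,\qquad \log(1/h)\asymp\log n. \tag{5}$$
Take $K\asymp1/h$ points $u_k\in\mathcal I$, spaced $3h$ apart and at distance at least $h$ from the endpoints. Define
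$$f_\omega(z,t)=\varphi(z-te_1)+a\sum_k\omega_k\,w\{(z-u_ke_1)/h\}.$$
The perturbation does not depend on $t$. As in (a), $f_\omega\in\mathcal F$. For $|t-u_k|\le h/4$ we have $\nabla f_\omega(te_1,t)=\omega_kh^{\beta-1}e_1$. At such times,
$$\theta_t=te_1\ \text{ if }\omega_k=0,\qquad |\theta_t-te_1|\ge ch^{\beta-1}\ \text{ if }\omega_k=1. \tag{6}$$

Let $\mathcal N$ be the set of integers $j$ with $h^{-3/2}\le2^jh^p\le h^{-2}$. Then $|\mathcal N|\ge c\log n$. Independently of the data and the seed, draw $j$ uniformly from $\mathcal N$. Put $\ell=2^j$, and draw $o$ uniformly from $\{0,\dots,\ell-1\}$. Call $o,o+\ell,o+2\ell,\ldots\le n$ the *cuts*. Let $Y$ consist of $U$, $j$, $o$ and the states $W_T$ at all cuts $T$.

By (5), $nh\ge h^{1-2\beta-p}\ge h^{-3-p}$, so $\ell\le nh/4$. Every interval $|t-u_k|\le h/4$ thus contains $T/n$ for some cut $T$. By (6), there is a function of $Y$ that equals $\omega$ whenever the uniform error is below $ch^{\beta-1}/2$. We shall prove that the laws of $Y$ satisfy
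$$\bar D\le C\,\frac{nSh^{2\beta+p+1}}{\log n}+o(1). \tag{7}$$
The right side is $Cc_0^{2\beta+p+1}\log n+o(1)$. The theorem then follows from Lemma 2, as in (a).

To prove (7), fix $\omega$ and $U$. All expectations and mutual informations below are under $f_\omega$.

**(c) Reduction to scores.** Fix $j$ and $o$, and put $V=\ell h^pa^2$. Then $V\le h^{2\beta-2}\le h^2$. Define
$$\zeta_{k,s}=\frac{f_{\omega^k}(X_s,t_s)}{f_\omega(X_s,t_s)}-1.$$
These variables are centered, with $|\zeta_{k,s}|\le Ca$ and $E\zeta_{k,s}^2\le Ca^2h^p$. For each $s$, at most one of them is nonzero.

For a segment $(T-\ell,T]$ between two cuts, let
$$\Lambda_k=\prod_s(1+\zeta_{k,s}),\qquad \xi_k=\sum_s\zeta_{k,s},$$
with $s$ ranging over the segment. A bar denotes conditional expectation given $(W_{T-\ell},W_T)$. The states at the cuts form a Markov chain. Its transition probabilities under $\omega^k$ and $\omega$ have ratio $\bar\Lambda_k$.

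By the chain rule, the divergence between the two laws of the chain is the sum over segments of $-E\log\bar\Lambda_k$, plus a term for $W_o$. That term is at most the divergence for the first $o$ observations, which is $O(V)=o(1)$.

For $x>0$,
$$x-1-\log x\le2(x-1)^2+\Big(\log\frac1{2x}\Big)_+.$$
The last term is convex and is at most $C(\log x)^4$. Since $E\bar\Lambda_k=1$, Jensen's inequality gives
$$-E\log\bar\Lambda_k\le4E\bar\xi_k^2+4E(\Lambda_k-1-\xi_k)^2+CE(\log\Lambda_k)^4.$$
By independence,
$$E(\Lambda_k-1-\xi_k)^2=\prod_s(1+E\zeta_{k,s}^2)-1-\sum_sE\zeta_{k,s}^2\le CV^2.$$
Further, $\log\Lambda_k$ is a sum of independent terms of size $O(a)$, with mean and variance $O(V)$. So its fourth moment is at most $C(V^2+a^2V)$. Writing $\xi=(\xi_1,\dots,\xi_K)$ and using $K\le C/h$, we obtain
$$\sum_k\big(-E\log\bar\Lambda_k\big)\le4E|\bar\xi|^2+CVh. \tag{8}$$

**(d) Information about data of each age.** Put $A_0=\{T\}$ and $A_i=(T-2^i,T-2^{i-1}]$ for $i\ge1$. For $2^i\le T$, let $\mathcal H_i$ be generated by $X_1,\dots,X_{T-2^i}$, and define the conditional mutual information
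$$I_i(T)=I\big(W_T;(X_s)_{s\in A_i}\,\big|\,\mathcal H_i\big).$$
These numbers do not depend on $j$ or $o$. By the chain rule,
$$\sum_{i:\,2^i\le T}I_i(T)\le H(W_T)\le S. \tag{9}$$

The sets $A_0,\dots,A_j$ partition the segment. Let $\xi^{(i)}\in\mathbb R^K$ be the part of $\xi$ contributed by $A_i$. Let $\Delta$ be the divergence of the conditional law of $(X_s)_{s\in A_i}$, given $(\mathcal H_i,W_T)$, from its unconditional law. These observations are independent of $\mathcal H_i$, so $E\Delta=I_i(T)$.

By Bayes' formula, $\Delta$ is at most $-\log P(W_T=y\mid\mathcal H_i)$, evaluated at $y=W_T$. There are at most $2^S$ states. Hence $P(\Delta>S\log2+x)\le e^{-x}$ for $x>0$, and $E\Delta^2\le CS^2$.

Let $u\in\mathbb R^K$ be a unit vector. At most one $\zeta_{k,s}$ is nonzero for each $s$, so $\sum_ku_k\zeta_{k,s}$ is bounded by $Ca$ and has variance at most $Ca^2h^p$. Therefore
$$\log E\exp(\mu\,u\cdot\xi^{(i)})\le C\mu^2a^22^ih^p,\qquad 0<\mu\le c/a.$$
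The entropy inequality $E_Qg\le\mathrm{KL}(Q\|P)+\log E_Pe^g$ now gives
$$u\cdot E(\xi^{(i)}\mid\mathcal H_i,W_T)\le\Delta/\mu+C\mu a^22^ih^p.$$
Optimizing over $\mu$ and $u$ yields
$$\big|E(\xi^{(i)}\mid\mathcal H_i,W_T)\big|\le Ca\{(2^ih^p\Delta)^{1/2}+\Delta\}.$$

For $i\le j$, the state $W_{T-\ell}$ is $\mathcal H_i$-measurable. Jensen's and Minkowski's inequalities thus give
$$(E|\bar\xi|^2)^{1/2}\le Ca\sum_{i=0}^j\big[\{2^ih^pI_i(T)\}^{1/2}+S\big].$$
By the Cauchy–Schwarz inequality with weights $2^{i/2}$,
$$E|\bar\xi|^2\le CV\Big\{\sum_{i=0}^j2^{(i-j)/2}I_i(T)+\frac{(j+1)^2S^2}{\ell h^p}\Big\}.$$
By (5) and the definition of $\mathcal N$, the last fraction is at most $CSh^{1/2}\log^3n\le S/\log n$. Also $h\le S/\log n$. Substituting in (8),
$$\sum_k\big(-E\log\bar\Lambda_k\big)\le C\ell h^pa^2\Big\{\sum_{i=0}^j2^{(i-j)/2}I_i(T)+\frac S{\log n}\Big\}. \tag{10}$$

**(e) Averaging over the cuts.** Given $j$, each $T\in\{\ell,\dots,n\}$ ends a segment with probability $1/\ell$. Summing (10) over segments and averaging over $o$ therefore gives at most
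$$Ch^pa^2\sum_{T=2^j}^n\Big\{\sum_{i=0}^j2^{(i-j)/2}I_i(T)+\frac S{\log n}\Big\}.$$
Now average over $j\in\mathcal N$. We have $\sum_{j\ge i}2^{(i-j)/2}\le4$. By (9), the inner sum contributes at most $4S/|\mathcal N|\le CS/\log n$ for each $T$. The total is at most $Cnh^pa^2S/\log n$.

Divide by $K\ge c/h$, add the $o(1)$ term for $W_o$, and average over $\omega$ and $U$. This gives (7) and completes the proof. ∎
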